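\documentclass[a4paper,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\ul}{\mathrm{ul}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Boundedness and ISS for saturated systems]{When boundedness implies input-to-state stability: lossless systems with saturated feedback}
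\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider lossless, observable, well-posed linear systems under saturated output feedback of gradient type. If the plant is time-reversible or has compact resolvent, we show that only two cases occur: the closed loop is input-to-state stable (ISS), or a generic disturbance vanishing at infinity makes every solution unbounded. Disturbances are measured in the supremum norm for bounded input operators, and in the uniformly local $L^2$-norm in general. An observability inequality for the open loop decides between the two cases. With distributed pointwise saturation, the wave equation on a smooth bounded domain falls in the second case and the hinged beam in the first. For a family of dispersive equations on the circle, the threshold is order two.
\end{abstract}
\maketitle

\section{Introduction}

This paper is about the long-time behaviour of
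\begin{equation}\label{Sigma}\tag{$\Sigma$}
\begin{cases}
\dot x(t)=Ax(t)-B\sigma\big(B^*x(t)+d(t)\big),\\
x(0)=x_0,
\end{cases}
\end{equation}
that is, of the collocated plant
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad y=B^*x
\end{equation}
under the feedback $u=-\sigma(y+d)$. The operator $A$ generates a contraction semigroup $T$ on a Hilbert space $X$, the map $\sigma$ is a saturation on a Hilbert space $U$, and $d$ is a measurement error. We also admit unbounded input operators, provided that the plant is well-posed and passive.

In finite dimensions, Liu, Chitour and Sontag \cite{LCS} proved that such loops have finite gain when the unsaturated loop is asymptotically stable. In infinite dimensions, asymptotic stability for $d=0$ was studied in \cite{Sl,SL,MAP,HP}. Marx, Chitour and Prieur \cite{MCP18,MCP20} obtained input-to-state stability (ISS) for saturations acting on the norm of $U$. Pointwise saturation on $U=L^2(\Omega)$ behaves differently. Jacob, Schwenninger and Vorberg \cite{JSV} showed that the transport equation
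\begin{equation}\label{transport}\tag{$\Sigma_{\mathrm{tr}}$}
\partial_tx=\partial_\xi x-\sat(x+d),\qquad \xi\in\R/\mathbb Z,\qquad \sat(s):=\frac{s}{\max\{1,|s|\}},
\end{equation}
is not ISS, although the unsaturated loop is exponentially stable. The reason is that concentrated states decay slowly. A similar effect is known for boundary damping of a string \cite{VM,CMM}. Recent positive results include sufficient conditions for ISS of second-order port-Hamiltonian systems \cite{EJP} and semi-uniform estimates under regularity assumptions \cite{Ma}.

The counterexample in \cite{JSV} concerns only the uniformity of the decay for $d=0$. It leaves room for the hope that one of the weaker versions of ISS survives, such as strong \cite{MW}, weak \cite{Sch} or semi-uniform ISS \cite{Wa}, or at least that small disturbances produce bounded solutions. Our main result, Theorem \ref{thm:main}, rules this out for a large class of systems. Let the plant be lossless and observable, and suppose that it is time-reversible or has compact resolvent. Let $\sigma$ be a gradient saturation (Definition \ref{def:sat}); the usual pointwise and norm saturations are of this kind. Then \emph{either \eqref{Sigma} is ISS, or a generic disturbance vanishing at infinity makes every solution unbounded}. For bounded $B$ the disturbances range over $C_0([0,\infty);U)$. In general they are measured in the uniformly local $L^2$-norm. Thus, as in Perron's theorem for linear equations \cite{Pe}, boundedness of the responses forces uniform stability.

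Two results for arbitrary passive well-posed plants with gradient saturation lead to this. Theorem \ref{thm:criterion} characterizes ISS by an observability inequality for the open loop. Theorem \ref{thm:bounded} shows that, if the states reachable by small disturbances form a bounded set, then they decay uniformly. The underlying observation is that slowly decaying states can be superposed although the system is nonlinear, so that a disturbance can store them one after another.

In Section \ref{sec:pointwise} we decide the alternative for several equations. The distributed, pointwise saturated wave equation on a smooth bounded domain is always in the second case, whereas the hinged beam is ISS. If $\partial_\xi$ in \eqref{transport} is replaced by $|\partial_\xi|^{\alpha-1}\partial_\xi$ with $\alpha\ge1$, then ISS holds exactly for $\alpha\ge2$. For \eqref{transport} itself, the worst-case energy grows like $\log t$.

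Several ideas used below have known origins. Comparing damped and free trajectories goes back to Haraux \cite{Ha}; see \cite{AA} for nonlinear damping. The relevance of $L^1$-observability to saturation is pointed out in \cite{Ma}. Accumulating contributions from widely separated time scales is the idea behind Baillon's theorem on maximal regularity \cite{Ba}. Reaching states along time-reversed damped trajectories is Russell's principle \cite{Rus}.

\section{ISS versus boundedness for saturated systems}

All Hilbert spaces are real. A complex one is regarded as real, with inner product $\Re\langle\cdot,\cdot\rangle$.

\begin{definition}\label{def:sat}
A map $\sigma:U\to U$ is a \emph{gradient saturation} if $\sigma=\nabla\Phi$ for a convex $C^1$-function $\Phi:U\to[0,\infty)$ with $\Phi(0)=0$, and if there are $L>0$ and $\kappa\ge4$ such that for all $v,w\in U$
\begin{enumerate}
\item $\|\sigma(v)-\sigma(w)\|\le L\|v-w\|$,
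\item $\Phi(\pm2v)\le\kappa\Phi(v)$,
\item $s^{-1}\sigma(sv)\to v$ as $s\searrow0$.
\end{enumerate}
\end{definition}

Such maps are admissible feedback functions in the sense of \cite{JSV}. The converse is false, since no potential is required there.

\begin{example}\label{ex:sat}
The identity and the norm saturation $v\mapsto v/\max\{1,\|v\|\}$ are gradient saturations. Next, let $U=L^2(\Omega,\mu)$ with $\mu$ $\sigma$-finite and let $\sigma(v)=g\circ v$, where $g:\R\to\R$ is bounded, nondecreasing and Lipschitz with $g(0)=0$ and $g'(0)=1$. For complex-valued functions take $g=\sat$. The potential of $g$ is comparable to $\phi(|\cdot|)$, where $\phi(s):=\min\{s,s^2\}$. Hence
\begin{equation}\label{eq:pointwise}
\Phi(v)\asymp\int_\Omega\phi(|v|)\dd\mu,
\end{equation}
which gives (ii), and (iii) follows by dominated convergence. We call these maps \emph{pointwise saturations}.
\end{example}

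Throughout, $\sigma$ is a gradient saturation. We shall use the inequalities
\begin{gather}
\tfrac1{2L}\|\sigma(v)-\sigma(w)\|^2\le\Phi(v)-\Phi(w)-\langle\sigma(w),v-w\rangle\le\tfrac L2\|v-w\|^2,\label{eq:bregman}\\
\Phi(v\pm w)\le\tfrac\kappa2\big(\Phi(v)+\Phi(w)\big).\label{eq:sum}
\end{gather}
The upper bound in \eqref{eq:bregman} follows from (i). For the lower bound, denote the middle term by $\Psi(v)\ge0$ and apply the upper bound to $\Psi$ at the points $v-\nabla\Psi(v)/L$ and $v$. Inequality \eqref{eq:sum} follows from (ii) and convexity. Symmetrizing \eqref{eq:bregman} gives
\begin{equation}\label{eq:coco}
\|\sigma(v)-\sigma(w)\|^2\le L\langle\sigma(v)-\sigma(w),v-w\rangle.
\end{equation}
Moreover, $\sigma$ vanishes wherever $\Phi$ does. Thus $\sigma(0)=0$ and, by convexity and (iii), $\Phi(v)>0$ for $v\ne0$.

By a \emph{plant} we mean a well-posed linear system with state space $X$ and with $U$ as input and output space, see \cite{St}. Its \emph{trajectories} on $[0,\tau]$ are the triples $(x,u,y)$ with $u\in L^2(0,\tau;U)$ and
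\[
x(t)=T(t)x_0+\cB_tu,\qquad y=\cC_\tau x_0+\cF_\tau u\in L^2(0,\tau;U).
\]
Here $T$ is a strongly continuous semigroup with generator $A$, the operators $\cB_t,\cC_\tau,\cF_\tau$ are bounded, and $x$ is continuous. Trajectories can be restricted to subintervals, shifted and concatenated.

\begin{definition}
A plant is \emph{passive} if all its trajectories satisfy
\begin{equation}\label{eq:passive}
Q_\tau(x_0,u):=\|x_0\|^2-\|x(\tau)\|^2+2\int_0^\tau\langle u,y\rangle\dd t\ge0.
\end{equation}
It is \emph{lossless} if $Q_\tau=0$ and $T(\tau)$ is onto for all $\tau>0$, so that $T$ extends to a group of isometries. It is \emph{observable} if $\cC_\tau z=0$ for all $\tau>0$ implies $z=0$.
\end{definition}

All plants below are passive. The \emph{bounded case} is that of \eqref{eq:plant} with $B\in\mathcal L(U,X)$, which is the setting of \cite{JSV}. Such a plant is lossless if $A$ is skew-adjoint. For a general plant, a \emph{solution} of \eqref{Sigma} is a trajectory with $u=-\sigma(y+d)$. The \emph{unsaturated loop} is \eqref{Sigma} with $\sigma=\mathrm{id}$. Put
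\[
J_\tau(z):=\|z\|^2-\|T(\tau)z\|^2+\int_0^\tau\Phi\big((\cC_\tau z)(t)\big)\dd t,\qquad z\in X.
\]
This functional involves only the free motion of the plant. It is continuous, convex and nonnegative, with $J_\tau(0)=0$ and $J_\tau(2z)\le\kappa J_\tau(z)$.

\begin{lemma}\label{lem:energy}
For $x_0\in X$ and $d\in L^2_{\rm loc}([0,\infty);U)$, System \eqref{Sigma} has a unique global solution. Its state $x(t)=x(t;x_0,d)$ and its input $u$ satisfy
\begin{gather}
\|x(t;x_0,d)-x(t;x_0',d')\|^2\le\|x_0-x_0'\|^2+\tfrac L2\|d-d'\|_{L^2(0,t)}^2,\label{eq:incr}\\
\|x(t)\|^2+\tfrac1L\|u\|^2_{L^2(0,t)}\le\|x_0\|^2+2\int_0^t\Phi(d)\dd s.\label{eq:energy}
\end{gather}
For every $\tau>0$ there is $c_\tau>0$, independent of $x_0$ and $d$, such that
\begin{equation}\label{eq:diss}
\|x(\tau)\|^2\le\|x_0\|^2-c_\tau J_\tau(x_0)+3\int_0^\tau\Phi(d)\dd s.
\end{equation}
\end{lemma}

Existence and \eqref{eq:incr} are essentially known, cf.\ \cite[Thm.~1.1]{HP}. We include the argument because we impose no condition on the transfer function.

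\begin{proof}
On $[0,\tau]$ we have to find $w=-u$ with $\sigma^{-1}(w)+\cF_\tau w\ni\cC_\tau x_0+d$. The relation $\sigma^{-1}$ on $L^2(0,\tau;U)$ is maximal monotone, and strongly monotone by \eqref{eq:coco}. The bounded operator $\cF_\tau$ is monotone by \eqref{eq:passive}. Their sum is therefore maximal and strongly monotone, so there is exactly one $w$, see \cite[Ch.~II]{Br}.

Write $v=y+d$. The difference of two solutions satisfies, by \eqref{eq:coco},
\[
2\langle u-u',y-y'\rangle\le-\tfrac2L\|u-u'\|^2+2\|u-u'\|\,\|d-d'\|\le\tfrac L2\|d-d'\|^2,
\]
and \eqref{eq:passive} gives \eqref{eq:incr}. By convexity, $\langle u,y\rangle=\langle\sigma(v),d-v\rangle\le\Phi(d)-\Phi(v)$. Hence
\[
Q_\tau(x_0,u)+2\int_0^\tau\Phi(v)\dd s\le E:=\|x_0\|^2-\|x(\tau)\|^2+2\int_0^\tau\Phi(d)\dd s.
\]
Since $\|u\|^2\le2L\Phi(v)$ by \eqref{eq:bregman}, we obtain $\|u\|_{L^2}^2\le LE$, which is \eqref{eq:energy}. As $Q_\tau$ is a nonnegative quadratic form,
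\[
\|x_0\|^2-\|T(\tau)x_0\|^2=Q_\tau(x_0,0)\le2Q_\tau(x_0,u)+2Q_\tau(0,u)\le2E+4L\|\cF_\tau\|E.
\]
Finally, $\cC_\tau x_0=v-d-\cF_\tau u$, so \eqref{eq:bregman} and \eqref{eq:sum} yield
\[
\int_0^\tau\Phi(\cC_\tau x_0)\dd s\le\kappa^2\Big(E+\int_0^\tau\Phi(d)\dd s+L^2\|\cF_\tau\|^2E\Big).
\]
Adding the last two estimates gives $c_\tau J_\tau(x_0)\le E+\int_0^\tau\Phi(d)\dd s$, which is \eqref{eq:diss}.
\end{proof}

Signals are extended by zero to $\R$. We write $|\cdot|$ for either of the norms
\[
\|d\|_\infty=\operatorname*{ess\,sup}_{t\in\R}\|d(t)\|,\qquad \|d\|_\ul=\sup_{t\in\R}\|d\|_{L^2(t,t+1;U)}\le\|d\|_\infty.
\]
The Banach space $\cV$ of \emph{vanishing disturbances} is the closure of $C_c([0,\infty);U)$ with respect to $|\cdot|$. For the supremum norm, $\cV=C_0([0,\infty);U)$. The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones, see \cite{JSV}.

\begin{definition}
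With respect to the norm $|\cdot|$, System \eqref{Sigma}
\begin{enumerate}
\item is \emph{ISS} if there are $\beta\in\mathcal{KL}$ and a gain $\gamma\in\mathcal K_\infty$ such that
\[
\|x(t;x_0,d)\|\le\beta(\|x_0\|,t)+\gamma(|d|)\qquad\text{for all }t,\ x_0\text{ and }d,
\]
and \emph{uniformly globally asymptotically stable (UGAS)} if this holds for $d=0$;
\item has \emph{bounded responses} if there is $\delta>0$ such that $x(\cdot\,;0,d)$ is bounded on $[0,\infty)$ for each $d$ with $|d|\le\delta$;
\item is \emph{generically unbounded} if, for all $d$ in a dense $G_\delta$-subset of $\cV$, the function $x(\cdot\,;x_0,d)$ is unbounded for every $x_0\in X$.
\end{enumerate}
\end{definition}

The next lemma is the superposition principle on which everything else rests. A state on which $J_\tau$ is small need not be small, and neither need its output. Nevertheless, it hardly interacts with any given solution.

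\begin{lemma}\label{lem:super}
Let $\tau>0$ and $d\in L^2(0,\tau;U)$. If $J_\tau(z_n)\to0$, then
\[
\|x(\tau;z_n,d)-x(\tau;0,d)-T(\tau)z_n\|\to0.
\]
\end{lemma}

\begin{proof}
For $v,e\in U$ and $k\in\N$, convexity and \eqref{eq:sum} give
\[
\Phi(v\pm e)-\Phi(v)\le2^{-k}\Phi(v\pm2^ke)\le2^{-k-1}\kappa\big(\Phi(v)+\kappa^k\Phi(e)\big).
\]
Since $-\langle\sigma(v),e\rangle\le\Phi(v-e)-\Phi(v)$, it follows from \eqref{eq:bregman} that
\begin{equation}\label{eq:invisible}
\|\sigma(v+e)-\sigma(v)\|^2\le2L\kappa\,2^{-k}\big(\Phi(v)+\kappa^k\Phi(e)\big).
\end{equation}
Let $(x,u,y)$ be the solution with initial value $0$ and disturbance $d$. Put $v=y+d$, $e_n=\cC_\tau z_n$ and $w_n=\sigma(v+e_n)-\sigma(v)$. Integrate \eqref{eq:invisible} over $(0,\tau)$, and let first $n\to\infty$ and then $k\to\infty$. This shows that $w_n\to0$ in $L^2(0,\tau;U)$.

The trajectory with initial value $z_n$ and input $u-w_n=-\sigma(y+e_n+d)$ has the output $y+e_n-\cF_\tau w_n$. It therefore solves \eqref{Sigma} with the disturbance $d+\cF_\tau w_n$, that is,
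\[
x(\tau;z_n,d+\cF_\tau w_n)=x(\tau;0,d)+T(\tau)z_n-\cB_\tau w_n.
\]
The claim now follows from \eqref{eq:incr}.
\end{proof}

\begin{theorem}\label{thm:criterion}
For a passive plant and a gradient saturation, the following assertions are equivalent.
\begin{enumerate}
\item \eqref{Sigma} is ISS with respect to $\|\cdot\|_\ul$.
\item \eqref{Sigma} is ISS with respect to $\|\cdot\|_\infty$.
\item \eqref{Sigma} is UGAS.
\item For some $r>0$, $\sup_{\|z\|\le r}\|x(t;z,0)\|\to0$ as $t\to\infty$.
\item The plant satisfies the observability condition
\begin{equation}\label{O}\tag{O}
\inf_{\|z\|=1}J_\tau(z)>0\qquad\text{for some }\tau>0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are clear.

Assume (iv) and choose $\tau$ with $\|x(\tau;z,0)\|\le r/2$ for $\|z\|=r$. If \eqref{O} fails, there are unit vectors $z_n$ with $J_\tau(z_n)\to0$. By convexity and the doubling property, also $J_\tau(rz_n)\to0$. Then $\|T(\tau)rz_n\|\to r$, and Lemma \ref{lem:super} gives $\|x(\tau;rz_n,0)\|\to r$. This is a contradiction.

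Assume (v). Convexity for $\|z\|\ge1$ and doubling for $\|z\|\le1$ show that $c_\tau J_\tau(z)\ge\psi(\|z\|)$, where $\psi(s)=c\min\{s,s^{\log_2\kappa}\}$ for some $c>0$. Put
\[
r_k=\|x(k\tau;x_0,d)\|,\qquad D=3\sup_k\int_{k\tau}^{(k+1)\tau}\Phi(d)\dd s\le\tfrac32L(\tau+1)\|d\|_\ul^2.
\]
By \eqref{eq:diss}, $r_{k+1}^2\le r_k^2-\psi(r_k)+D$. Let $a=\psi^{-1}(2D)$ and $b=(a^2+D)^{1/2}$. If $r_k\le a$, then $r_{k+1}\le b$. If $r_k\ge a$, then $r_{k+1}^2\le r_k^2-\psi(r_k)/2$. Hence the sequence never leaves $[0,b]$ once it has entered it, and $r_k>b$ implies
\[
r_0\ge\dots\ge r_k\qquad\text{and}\qquad r_k^2+\tfrac k2\psi(r_k)\le r_0^2.
\]
Define $\beta=\beta(s,t)\ge0$ by $\beta^2+\frac t{2\tau}\psi(\beta)=s^2+\psi(s)$. Then $\beta\in\mathcal{KL}$, and $r_k\le\max\{b,\beta(r_0,t)\}$ for $t\in[k\tau,(k+1)\tau]$. Using \eqref{eq:energy} on $[k\tau,t]$, we conclude that
\begin{equation}\label{eq:iss}
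\|x(t;x_0,d)\|\le\beta(\|x_0\|,t)+\psi^{-1}(2D)+2\sqrt D.
\end{equation}
This proves (i).
\end{proof}

We may therefore speak of ISS without naming the norm. Note that \eqref{O} holds whenever $T$ is exponentially stable. For gradient saturations, this answers the question on exponentially stable contraction semigroups in \cite[Sec.~3]{JSV}.

We now turn to systems of which only boundedness is known. Let
\[
R_\delta:=\{x(t;0,d)\mid t\ge0,\ |d|\le\delta\}.
\]

\begin{theorem}\label{thm:bounded}
Consider a passive plant, a gradient saturation and either norm $|\cdot|$.
\begin{enumerate}
\item If $R_\delta$ is unbounded for every $\delta>0$, then \eqref{Sigma} is generically unbounded. In particular, \eqref{Sigma} has bounded responses if and only if some $R_\delta$ with $\delta>0$ is bounded.
\item If $R_\delta$ is bounded, then
\[
\eta(t):=\sup\{\|x(t;z,0)\|\mid z\in\overline{R_\delta}\}\to0\qquad(t\to\infty).
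\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:incr}, the sets $O_n=\{d\in\cV\mid\sup_t\|x(t;0,d)\|>n\}$ are open. To see that they are dense, let $d$ be continuous with support in $[0,t_0]$ and let $\eps>0$. Choose $\tau$ and $e$ with $|e|\le\eps$ and
\[
\|x(\tau;0,e)\|>n+\|x(t_0;0,d)\|.
\]
Truncation and mollification do not increase $|e|$, so by \eqref{eq:incr} we may assume that $e\in C_c((0,\tau);U)$. Again by \eqref{eq:incr}, $d+e(\cdot-t_0)\in O_n$. Baire's theorem shows that $\bigcap_nO_n$ is dense. For $d$ in this set all solutions are unbounded, because $\|x(t;x_0,d)-x(t;0,d)\|\le\|x_0\|$.

(ii) Let $M=\sup_{z\in R_\delta}\|z\|$. By \eqref{eq:incr}, $\eta$ is nonincreasing, and the supremum defining it may be taken over $R_\delta$. Suppose that $\eta(t)>r>0$ for all $t$. Given $\tau>0$ and disturbances $d_1,\dots,d_m$ with $|d_i|\le\delta$, consider the states $a_i=x(\tau;0,d_i)$, their mean $\bar a$ and their variance
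\[
\operatorname{Var}(a)=\frac1m\sum_{i=1}^m\|a_i-\bar a\|^2\le M^2.
\]
Let $V\le M^2$ be the supremum of these variances over all $\tau$, $m$ and $d_1,\dots,d_m$.

Fix one such family. For $n\in\N$ choose $\zeta_n\in R_\delta$ with $\|x(1+n\tau;\zeta_n,0)\|>r$. Sum \eqref{eq:diss} over the $n$ intervals of length $\tau$ which make up $[1,1+n\tau]$. This yields $k\in\{0,\dots,n-1\}$ such that $z_n:=x(1+k\tau;\zeta_n,0)$ satisfies
\[
J_\tau(z_n)\le\frac{M^2}{c_\tau n},\qquad r<\|z_n\|\le M.
\]
In particular, $\liminf_n\|T(\tau)z_n\|\ge r$. By construction, $z_n=x(t_n;0,e_n)$ for some $t_n$ and some $e_n$ with $|e_n|\le\delta$ which vanishes on $(t_n-1,t_n)$.

Consider the $2m$ disturbances which equal $0$ or $e_n$ on $(0,t_n)$ and then continue with one of the $d_i$. Because of the gap of length one, their norms are at most $\delta$. By Lemma \ref{lem:super}, the corresponding states at time $t_n+\tau$ are
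\[
a_i\qquad\text{and}\qquad a_i+T(\tau)z_n+o(1),\qquad i=1,\dots,m,
\]
as $n\to\infty$. Their variance equals $\operatorname{Var}(a)+\frac14\|T(\tau)z_n\|^2+o(1)$. Hence $V\ge\operatorname{Var}(a)+r^2/4$. Taking the supremum over all families gives $V\ge V+r^2/4$, which is impossible.
\end{proof}

\begin{remark}
If $R_\delta$ is bounded and $|d|\le\delta$, then \eqref{eq:incr} gives
\[
\|x(t;0,d)\|\le\eta(s)+\sqrt{L/2}\,\|d\|_{L^2(t-s,t)}\qquad(s,t\ge0).
\]
For a passive plant starting at rest, boundedness alone thus implies that small disturbances have small responses, and that small vanishing disturbances have vanishing responses.
\end{remark}

To pass from Theorem \ref{thm:bounded} to ISS, we must show that $\overline{R_\delta}$ contains a ball. This is where losslessness enters.

\begin{definition}
The \emph{reverse} of a lossless plant has the trajectories
\[
\big(x(\tau-\cdot),\,-u(\tau-\cdot),\,y(\tau-\cdot)\big),
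\]
where $(x,u,y)$ is a trajectory of the given plant on $[0,\tau]$. The plant is \emph{reversible} if there are orthogonal operators $\Theta$ on $X$ and $\theta$ on $U$, with $\sigma\circ\theta=\theta\circ\sigma$, such that $(x,u,y)\mapsto(\Theta x,\theta u,\theta y)$ maps its trajectories onto those of its reverse.
\end{definition}

Since $T(\tau)$ is invertible, a trajectory is determined by $(x(\tau),u)$ and depends boundedly on this pair, which can be prescribed freely. Hence the reverse is again a lossless plant, with semigroup $T(-t)$. We mark its objects by a check, so that $(\check\Sigma)$ is its closed loop with the same $\sigma$. By definition,
\begin{equation}\label{eq:Jcheck}
\check J_\tau(z)=J_\tau(T(-\tau)z).
\end{equation}
In the bounded case, reversal replaces $A$ by $-A$. Second-order plants $\ddot w+A_0w=B_0u$, $y=B_0^*\dot w$ are reversible, with $\Theta(w,\dot w)=(-w,\dot w)$ and $\theta=I$.

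\begin{theorem}\label{thm:main}
Let the plant be lossless and observable, and let $\sigma$ be a gradient saturation. Let $|\cdot|=\|\cdot\|_\ul$; in the bounded case, $|\cdot|=\|\cdot\|_\infty$ is allowed as well.
\begin{enumerate}
\item \eqref{Sigma} is ISS if and only if both \eqref{Sigma} and $(\check\Sigma)$ have bounded responses.
\item Suppose that the plant is reversible or that $A$ has compact resolvent. Then \eqref{Sigma} is ISS if \eqref{O} holds, and generically unbounded otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
If \eqref{Sigma} is ISS, then so is $(\check\Sigma)$, by \eqref{eq:Jcheck} and Theorem \ref{thm:criterion}. This gives one direction of (i). By Theorems \ref{thm:criterion} and \ref{thm:bounded}(i), it remains to deduce ISS from the boundedness of some $R_\delta$, under the additional hypothesis of (i) or of (ii).

\emph{Step 1: States reachable by small disturbances.} There is $K>0$ such that every trajectory, on an interval of any length, satisfies
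\begin{equation}\label{eq:output}
|y|\le K\big(\sup\nolimits_t\|x(t)\|+\|u\|_\ul\big).
\end{equation}
Indeed, for $\|\cdot\|_\ul$ one uses $\cC_1$ and $\cF_1$ on each unit interval, and in the bounded case $y=B^*x$. Put $K_1=K(1+\sqrt L)$. For $\rho>0$ let $\cA_\rho$ be the set of final states of all trajectories with
\[
x(0)=0,\qquad \sup\nolimits_t\|x(t)\|\le2\rho,\qquad u=-\sigma(v)\ \text{ for some $v$ with }|v|\le K_1\rho.
\]
Such a trajectory solves \eqref{Sigma} with $d=v-y$. By \eqref{eq:output}, $\cA_\rho\subset R_{K_2\rho}$ with $K_2=K_1+K(2+LK_1)$. Appending $v=0$, or concatenating two inputs, we see that
\begin{equation}\label{eq:concat}
T(t)\cA_\rho\subset\cA_\rho\quad(t\ge0),\qquad a+T(\tau)\cA_\rho\subset\cA_{2\rho}
\end{equation}
whenever $a\in\cA_\rho$ is reached in time $\tau$. Fix $\rho>0$ with $2K_2\rho\le\delta$. By Theorem \ref{thm:bounded}(ii),
\begin{equation}\label{eq:uniform}
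x(t;z,0)\to0\quad\text{uniformly for }z\in\overline{\cA_{2\rho}}.
\end{equation}

\emph{Step 2: Time reversal.} By \eqref{eq:incr}, the sets
\[
Z^+=\{\|z\|\le\rho\mid x(t;z,0)\to0\},\qquad Z^-=\{\|z\|\le\rho\mid\check x(t;-z,0)\to0\}
\]
are closed. We claim that
\begin{equation}\label{eq:reach}
Z^-\subset\overline{\cA_\rho}.
\end{equation}
Let $z\in Z^-$ and let $(\check x,\check u,\check y)$ be the undisturbed solution of $(\check\Sigma)$ starting at $-z$. For $\tau>0$, the triple $(x,u,y)=(-\check x,\check u,-\check y)(\tau-\cdot)$ is a trajectory of the original plant with $x(\tau)=z$ and $u=-\sigma(-y)$. By \eqref{eq:energy}, $\|x(t)\|\le\rho$ and $\|u\|_{L^2}\le\sqrt L\rho$. Hence $|y|\le K_1\rho$. The same input applied to the initial value $0$ produces the state $x(t)-T(t)x(0)$, so $z-T(\tau)x(0)\in\cA_\rho$. Since $\|x(0)\|=\|\check x(\tau)\|\to0$ as $\tau\to\infty$, the claim follows.

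By \eqref{eq:uniform}, \eqref{eq:reach} and Theorem \ref{thm:criterion}(iv), it now suffices to show that $Z^-$ is the whole closed ball of radius $\rho$.

\emph{Step 3: The case where $(\check\Sigma)$ has bounded responses.} This case includes reversible plants, for which $\check x(t;0,\theta d)=\Theta x(t;0,d)$. Take $\rho$ so small that Steps 1 and 2 apply to the reverse as well. By \eqref{eq:concat}--\eqref{eq:reach}, $T(t)Z^-\subset Z^+$ for $t\ge0$. Reversal replaces $Z^\pm$ by $-Z^\mp$, so also $T(-t)Z^+\subset Z^-$ for $t\ge0$. Thus $Z^+=Z^-=:Z$, and $Z$ is invariant under the whole group $T$.

Next we show that
\begin{equation}\label{eq:add}
z,z'\in Z,\quad\|z+z'\|\le\rho\qquad\Longrightarrow\qquad z+z'\in Z.
\end{equation}
Given $\eps>0$, choose $a\in\cA_\rho$ with $\|a-z\|<\eps$, reached in time $\tau$, say. As $T(-\tau)z'\in Z$, there is $a'\in\cA_\rho$ with $\|T(\tau)a'-z'\|<\eps$. By \eqref{eq:concat}, $a+T(\tau)a'\in\cA_{2\rho}$. Hence $z+z'\in\overline{\cA_{2\rho}}$, and \eqref{eq:add} follows from \eqref{eq:uniform}.

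Let $w\in L^\infty(0,\tau;U)$ with $\|\cB_\tau w\|<\rho$, and put $z_n=-\cB_\tau\sigma(-w/n)$. By Definition \ref{def:sat}(iii) and dominated convergence, $nz_n\to\cB_\tau w$. For large $n$ we have $z_n\in\cA_\rho$ and $\|nz_n\|\le\rho$. Then $z_n\in Z$, and repeated use of \eqref{eq:add} gives $nz_n\in Z$. Therefore $\cB_\tau w\in Z$, and so $T(-\tau)\cB_\tau w\in Z$.

Comparing the mixed terms in $Q_\tau(z,w)=0$ shows that
\begin{equation}\label{eq:adjoint}
T(-\tau)\cB_\tau=\cC_\tau^*.
\end{equation}
The subspaces $\cC_\tau^*L^\infty(0,\tau;U)$ increase with $\tau$, and their union is dense by observability. The closed set $Z$ contains all elements of this union of norm less than $\rho$. Hence it is the whole ball.

\emph{Step 4: The case of compact resolvent.} Here we use an invariance argument, as in \cite{Sl,MAP}. Let $(\check x,\check u,\check y)$ be any undisturbed solution of $(\check\Sigma)$. By \eqref{eq:energy}, $\|\check x\|$ is nonincreasing and $\check u\in L^2(0,\infty;U)$. Consequently,
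\begin{equation}\label{eq:free}
\check x(t+s)-T(-s)\check x(t)\to0\qquad(t\to\infty),
\end{equation}
locally uniformly in $s\ge0$. The operators $P_h=\frac1h\int_0^hT(-s)\dd s$ map $X$ boundedly into $D(A)$ and are thus compact. By \eqref{eq:free} and \eqref{eq:incr},
\[
\limsup_{t\to\infty}\|P_h\check x(t)-\check x(t)\|\le\sup_{0\le s\le h}\|\check x(s)-\check x(0)\|\to0\qquad(h\searrow0).
\]
So the orbit is totally bounded, and $\check x(t_n)\to z$ for some $z$ and some $t_n\to\infty$. Fix $\tau>0$. By \eqref{eq:diss}, $\check J_\tau(\check x(t_n-\tau))\to0$. By \eqref{eq:Jcheck} and \eqref{eq:free}, the same sequence tends to $J_\tau(z)$. Thus $\cC_\tau z=0$ for all $\tau$, and $z=0$. Hence $\check x(t)\to0$, and $Z^-$ is the whole ball.
\end{proof}

\begin{remark}
In the situation of Theorem \ref{thm:main}(ii), every consequence of ISS which keeps one solution bounded for all small $d\in\cV$ is equivalent to ISS. This applies to local, strong, weak and semi-uniform ISS and to the asymptotic gain property, all taken with respect to $|\cdot|$.
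\end{remark}

\section{ISS for pointwise saturation}\label{sec:pointwise}

For pointwise saturations, Condition \eqref{O} measures how much the free output can concentrate.

\begin{proposition}\label{prop:L1}
Let the plant be passive and let $\sigma$ be a pointwise saturation on $U=L^2(\Omega,\mu)$. Write $\|\cdot\|_p$ for the norm of $L^p((0,\tau)\times\Omega)$.
\begin{enumerate}
\item If $\mu(\Omega)<\infty$, then \eqref{Sigma} is ISS if and only if there are $\tau,C>0$ with
\begin{equation}\label{eq:L1}
\|z\|^2\le C\big(\|z\|^2-\|T(\tau)z\|^2+\|\cC_\tau z\|_1^2\big),\qquad z\in X.
\end{equation}
The gain can then be chosen linear. For a lossless plant, \eqref{eq:L1} means that $\cB_\tau$ maps $L^\infty((0,\tau)\times\Omega)$ onto $X$.
\item If $\|\cC_\tau z\|_p\le C\|z\|$ for some $p\in(2,\infty)$, some $\tau,C>0$ and all $z$, then \eqref{Sigma} is ISS if and only if the unsaturated loop is UGAS.
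\end{enumerate}
\end{proposition}

\begin{proof}
(i) The function $\phi$ is comparable to the convex function $s\mapsto\int_0^s\min\{1,r\}\dd r$. By \eqref{eq:pointwise} and Jensen's inequality,
\[
\phi(\|f\|_1)\lesssim\int_0^\tau\Phi(f)\dd t\lesssim\min\{\|f\|_1,\|f\|_2^2\}.
\]
Hence \eqref{O} is equivalent to \eqref{eq:L1}, and \eqref{eq:L1} gives $J_\tau(z)\gtrsim\phi(\|z\|)$. In \eqref{eq:iss} we may thus take $\psi=c\phi$, while $D\lesssim\phi(\|d\|_\ul)$. Since $K\phi(s)\le\phi(Ks)$ for $K\ge1$, the gain is linear. The last assertion follows from \eqref{eq:adjoint}, because $\cC_\tau:X\to L^1$ is bounded below if and only if its adjoint is onto.

(ii) By the semigroup property, the $L^p$-bound holds for every $\tau$. For $K\ge1$ and $s\ge0$ we have $\phi(s)\le s^2\le K\phi(s)+K^{2-p}s^p$. Taking $K$ large, we see that \eqref{O} holds for $\sigma$ if and only if it holds for the identity. Now apply Theorem \ref{thm:criterion} to both loops.
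\end{proof}

The hypothesis in (ii) is a Strichartz estimate. It holds with $p=2+4/n$ for $A=i\Delta$ on $L^2(\R^n)$ and any bounded multiplication operator $B$, see \cite{Str}. The following theorem determines how much dispersion is needed on the circle. The case $\alpha=1$, $b=1$ is the example from \cite{JSV}, up to the length of the circle, and $\alpha=3$ is the linear Korteweg--de Vries equation.

\begin{theorem}\label{thm:dispersion}
Let $X=U=L^2(\R/2\pi\mathbb Z;\R)$ and $A=|\partial_\xi|^{\alpha-1}\partial_\xi$ with $\alpha\ge1$. Let $B$ be multiplication by a nonzero $b\in L^\infty$ and let $\sigma$ be a pointwise saturation.
\begin{enumerate}
\item The unsaturated loop is UGAS.
\item If $\alpha\ge2$, then \eqref{Sigma} is ISS with linear gain.
\item If $1\le\alpha<2$, then \eqref{Sigma} is generically unbounded with respect to $\|\cdot\|_\infty$.
\end{enumerate}
\end{theorem}

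\begin{proof}
We use Ingham's inequality \cite{In}: if $\tau>2\pi$ and the real numbers $\nu_k$ have mutual distances at least $1$, then
\[
\int_0^\tau\Big|\sum_ka_k\e^{i\nu_kt}\Big|^2\dd t\asymp\sum_k|a_k|^2,
\]
with constants depending only on $\tau$. The free solutions are $\sum_ka_k\e^{i(k\xi+\lambda_kt)}$ with $\lambda_k=k|k|^{\alpha-1}$.

(i) Since $\lambda_{k+1}-\lambda_k\ge1$, Ingham's inequality for each fixed $\xi$ gives $\|\cC_\tau z\|_2\asymp\|b\|_{L^2}\|z\|$. This is \eqref{O} for the identity. It also shows that the plant is observable.

(ii) We follow Zygmund's argument \cite{Zy}. Let $f=\sum_{k\ge0}a_k\e^{i(k\xi+k^\alpha t)}$ be a finite sum. The $n$-th Fourier coefficient of $f^2$ in $\xi$ is
\[
\sum_{n/2\le k\le n}m_ka_ka_{n-k}\e^{i\nu_kt},\qquad \nu_k=k^\alpha+(n-k)^\alpha,\quad m_k\in\{1,2\}.
\]
As $s\mapsto s^{\alpha-1}$ is superadditive, we have for $n/2\le k<n$
\[
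\nu_{k+1}-\nu_k=\alpha\int_0^1\big((k+s)^{\alpha-1}-(n-k-1+s)^{\alpha-1}\big)\dd s\ge\alpha.
\]
Parseval's identity and Ingham's inequality give $\|f\|_4^4\lesssim(\sum_k|a_k|^2)^2$. Negative frequencies are treated by conjugation. Now Proposition \ref{prop:L1} applies.

(iii) Fix $\tau>0$ and $m\ge2$, and let $z_N=\sum_{j=1}^m\cos((N+j)\xi)$, so that $\|z_N\|^2=\pi m$. As $N\to\infty$, we have $\lambda_{N+j}=\lambda_N+j\alpha N^{\alpha-1}+o(1)$. By translation invariance in $\xi$,
\[
\limsup_{N\to\infty}\|\cC_\tau z_N\|_1\le\tau\|b\|_{L^\infty}\int_0^{2\pi}\Big|\sum_{j=1}^m\e^{ij\xi}\Big|\dd\xi\lesssim\log m.
\]
Since $m$ is arbitrary, \eqref{eq:L1} fails. The resolvent of $A$ is compact, so Theorem \ref{thm:main} applies.
\end{proof}

\begin{theorem}\label{thm:wave}
Let $\Omega\subset\R^n$, $n\ge1$, be a bounded connected open set with smooth boundary. Let $b\in L^\infty(\Omega;\R)$ be nonzero and let $\sigma$ be a pointwise saturation on $L^2(\Omega;\R)$.
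\begin{enumerate}
\item The wave equation
\[
w_{tt}=\Delta w-b\,\sigma(bw_t+d),\qquad w|_{\partial\Omega}=0,
\]
is generically unbounded in $H_0^1\times L^2$ with respect to $\|\cdot\|_\infty$.
\item For $\Omega=(0,\pi)$, the hinged beam
\[
w_{tt}=-w_{\xi\xi\xi\xi}-b\,\sigma(bw_t+d),\qquad w|_{\partial\Omega}=w_{\xi\xi}|_{\partial\Omega}=0,
\]
is ISS with linear gain in $(H^2\cap H_0^1)\times L^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The plant is lossless and has compact resolvent. A free solution satisfies $w_t=\sum_\lambda(f_\lambda\cos\lambda t+g_\lambda\sin\lambda t)$, where $f_\lambda$ and $g_\lambda$ lie in the Dirichlet eigenspace for $\lambda^2$. If $bw_t=0$ for $t\ge0$, then time averaging gives $bf_\lambda=bg_\lambda=0$. Eigenfunctions are real analytic, so $f_\lambda=g_\lambda=0$. Thus the plant is observable.

Fix $\tau>0$. Almost every billiard ray in $\Omega$ meets the boundary only finitely often and transversally during $[0,\tau]$, see \cite[Ch.~6]{CFS}. Take such a ray. By the Gaussian beam construction \cite{Ra,MZ}, for every space-time neighbourhood $W$ of the ray and every $\eps>0$ there is a free solution whose initial value has norm one and which satisfies $\|w_t\|_{L^2(((0,\tau)\times\Omega)\setminus W)}\le\eps$. For $n=1$ this follows from d'Alembert's formula. The Cauchy--Schwarz inequality gives $\|bw_t\|_1\lesssim\operatorname{vol}(W)^{1/2}+\eps$, which can be made arbitrarily small. So \eqref{eq:L1} fails, and Theorem \ref{thm:main} applies.

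(ii) Here $w_t=\sum_{k\ge1}(a_k\e^{ik^2t}+\bar a_k\e^{-ik^2t})\sin k\xi$, and the energy is comparable to $\sum_k|a_k|^2$. By the Riemann--Lebesgue lemma, $\inf_k\int_0^\pi b^2\sin^2(k\xi)\dd\xi>0$. Ingham's inequality therefore gives \eqref{O} for the identity. The $L^4$-estimate from the preceding proof, with $\alpha=2$, applies to each of the four exponential series which make up $w_t$. The claim follows from Proposition \ref{prop:L1}.
\end{proof}

For unbounded $B$ the output can concentrate in time, even if $U$ is finite-dimensional. The next result shows that this always happens when the eigenfrequencies grow at most linearly, as for a string. The proof uses Rudin's observation \cite{Ru} that long arithmetic progressions of frequencies prevent the equivalence of the $L^1$- and $L^2$-norms.

\begin{proposition}\label{prop:boundary}
Let the plant be lossless and observable, let $\dim U<\infty$, and let $\sigma$ be a bounded gradient saturation. Suppose that $A$ has compact resolvent and that its complexification has orthonormal eigenvectors $f_k$, $k\in\N$, with eigenvalues $i\lambda_k$, where $0\le\lambda_k=O(k)$. Then \eqref{Sigma} is generically unbounded with respect to $\|\cdot\|_\ul$.
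\end{proposition}

\begin{proof}
By Theorem \ref{thm:main} it suffices to disprove \eqref{O}. Since $\Phi(v)\lesssim\|v\|$, Condition \eqref{O} would give $\|z\|\lesssim\|\cC_\tau z\|_{L^1(0,\tau;U)}$, also after complexification. We have $\cC_\tau f_k=c_k\e^{i\lambda_kt}$ with a bounded sequence $(c_k)$. Testing with $f_k-f_l$ yields $\eps_0>0$ such that
\[
\max\{|\lambda_k-\lambda_l|,\|c_k-c_l\|\}>\eps_0\qquad(k\ne l).
\]
Let $m>\max\{2,2/\eps_0\}$ be an integer. As $\dim U<\infty$, there is a set $I\subset\N$ of positive upper density with $\|c_k-c_l\|\le1/m$ for $k,l\in I$. The integers $\lfloor m\lambda_k\rfloor$, $k\in I$, are then distinct, and they too have positive upper density. By Szemer\'edi's theorem \cite{Sz} they contain an arithmetic progression of length $m$. Hence there are $k_1,\dots,k_m\in I$, $a\in\R$ and $h\ge\eps_0/2$ with $|\lambda_{k_j}-a-jh|\le1/m$. For $z=\sum_jf_{k_j}$ we obtain
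\[
\sqrt m=\|z\|\lesssim1+\int_0^\tau\Big|\sum_{j=1}^m\e^{ijht}\Big|\dd t\lesssim\log m,
\]
with constants independent of $m$. This is false for large $m$.
\end{proof}

Theorem \ref{thm:main} gives no growth rate. For the transport equation, the rate can be determined up to constants.

\begin{proposition}\label{prop:log}
The solutions of \eqref{transport} satisfy
\begin{equation}\label{eq:kernel}
\|x(t;0,d)\|^2\le20\int_0^t\frac{\|d(s)\|^2}{1+t-s}\dd s.
\end{equation}
For $0<\delta\le1$ and $t\ge4$,
\[
\tfrac14\delta^2\lfloor\log_4t\rfloor\le\sup_{\|d\|_\infty\le\delta}\|x(t;0,d)\|^2\le20\,\delta^2\log(1+t).
\]
\end{proposition}

\begin{proof}
Put $v(s,\xi)=x(s,\xi-s)$ and $e(s,\xi)=d(s,\xi-s)$. For almost every $\xi$ we have $\dot v=-\sat(v+e)$ and $v(0)=0$. As in \cite{LCS} we use a cubic Lyapunov function, $G=v^2+|v|^3$. If $|e|\le|v|/2$, then
\[
\dot G\le-(2+3|v|)\,|v|\min\{1,|v|/2\}\le-v^2.
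\]
Otherwise we use $-v\sat(v+e)\le|v|\min\{1,|e|\}$ and get $\dot G\le2|v||e|+3v^2$. In both cases $\dot G\le20e^2-v^2$.

Fix $t$ and let $W(s)=1+|v(t)|+t-s$. Since $|\dot v|\le1$, we have $W\ge1+|v|$ on $[0,t]$, that is, $G\le v^2W$. Therefore
\[
\frac{\mathrm d}{\mathrm ds}\frac GW=\frac{\dot G}W+\frac G{W^2}\le\frac{20e^2}{1+t-s}.
\]
As $G(t)/W(t)=v(t)^2$, integration in $s$ and $\xi$ gives \eqref{eq:kernel} and the upper bound.

For the lower bound, choose disjoint sets $E_k$ of measure $\delta^216^{-k-1}$ for $0\le k<\lfloor\log_4t\rfloor$. Let $e=-4^{k+1}\mathbf 1_{E_k}$ during $(t-4^{k+1},t-4^k)$, and $e=0$ otherwise. Then $\|d\|_\infty=\delta$. On $E_k$, the function $v$ rises with slope one from $0$ to $3\cdot4^k$ during this interval. Afterwards it loses at most $4^k$. So each $E_k$ contributes at least $\delta^2/4$ to $\|x(t;0,d)\|^2$.
\end{proof}

\begin{remark}\label{rem:sharp}
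The following examples, all with $\sigma=\sat$, show the role of the hypotheses in Theorem \ref{thm:main}(ii).
\begin{enumerate}
\item \emph{Losslessness cannot be dropped.} Let $X=U=L^2(\N,\mu;\mathbb C)$ with $\mu\{k\}=16^{-k}$, let $B=I$ and $(Ax)_k=(ik-2^{-k})x_k$. The resolvent is compact. Solutions starting at $0$ satisfy $|x_k|\le2^k$ and are thus bounded. But \eqref{eq:L1} fails on the unit vectors $4^k\mathbf 1_{\{k\}}$.

\item \emph{Reversibility and compactness cannot both be dropped.} Let $X=U=L^2(0,\infty)$, $B=I$ and $(T(t)f)(\xi)=\e^{-t/2}f(\e^{-t}\xi)$. Solutions starting at $0$ satisfy $|x(t,\xi)|\le\int_0^\infty\e^{-s/2}\dd s=2$. Hence $\frac{\mathrm d}{\mathrm dt}\|x\|^2\le-\|x\|^2+2\|x\|\|d\|$, and $\|x(t)\|\le2\|d\|_\infty$. But $J_\tau(\eps^{-1/2}\mathbf 1_{(0,\eps)})\to0$ as $\eps\searrow0$, so \eqref{O} fails.

\item \emph{For unbounded $B$ the supremum norm is not allowed in general.} Consider $\partial_tx=\partial_\xi x$ on $(0,1)$ with $u=x(\cdot,1)-x(\cdot,0)$ and $y=\frac12(x(\cdot,1)+x(\cdot,0))$. By Proposition \ref{prop:boundary} the closed loop is not ISS. If $u(t)>0$, then $y(t)<\|d\|_\infty$ and so $x(t,1)\le\|d\|_\infty+\frac12$. Otherwise $x(t,1)\le x(t,0)$. By induction over unit time intervals and by symmetry, solutions starting at $0$ satisfy $|x(t,\xi)|\le\|d\|_\infty+\frac12$.

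\item \emph{Integral norms are different.} By \eqref{eq:kernel} and H\"older's inequality, every $d\in L^p(0,\infty;U)$ with $2\le p<\infty$ produces bounded solutions of \eqref{transport}, although this system is not ISS.
\end{enumerate}
\end{remark}

\section{Conclusion}

For passive well-posed plants with gradient saturation, ISS is equivalent to UGAS and to the open-loop condition \eqref{O}. If the plant is also lossless and observable, and is reversible or has compact resolvent, then failure of \eqref{O} means that arbitrarily small vanishing disturbances make all solutions unbounded, in the norms of Theorem \ref{thm:main}. The slow decay found in \cite{JSV} is thus accompanied by an actual instability. For pointwise saturation, an $L^p$-estimate with $p>2$ for the free output excludes it whenever the unsaturated loop is UGAS.

Two questions are not treated here. Lemma \ref{lem:super} uses that inputs which are small in $L^2$ have a small effect, so the proof does not cover plants which are not well-posed, such as the multidimensional wave equation with Neumann boundary control. Also, Proposition \ref{prop:log} is our only result on growth rates, and we do not know how the rate depends on the geometry for the wave equation.

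\end{document}
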